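# One Worst Case for All Strikes: Options on Target Volatility Funds under Local Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank selling calls on a target volatility strategy prices each of them under the allocation that is most expensive to fund. We ask when the same allocation is the worst case for every strike. We consider unconstrained allocations among at least two securities with nonzero costs of carry, constant correlations and smooth local volatilities, under martingale and moment conditions. A security that reaches zero is replaced by one without carry. With time-homogeneous coefficients, such an allocation exists in exactly two cases: the Black and Scholes (BS) model, and independent square-root securities with a common cost of carry outside the interval $(0,2r)$, where $r$ is the interest rate. In both cases it is the BS allocation applied path-wise. With time-dependent coefficients, the path-wise allocation is not even a local maximum for any call, unless the local volatilities at maturity are suitably matched powers of the spot. For bounded, nondegenerate and regular local volatilities, its pricing error is at most quadratic in the skew, uniformly in the strike.

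**AMS classification codes:** 91G20, 93E20, 60H30.

## 1 Introduction

A target volatility strategy (TVS) scales a basket of risky securities against cash so that its volatility stays at a contractual level. When a manager chooses the basket, the bank that sells her a call must hedge whatever she holds, and each security has its own cost of carry. Daluiso, Nastasi, Pallavicini and Polo (2021) therefore define the price as a supremum over allocations.

They solve this problem in the BS model, where the optimizer maximizes the drift and does not depend on the strike. Under local volatility (LV), their reinforcement learning agents fail to beat the same rule applied path-wise. They suggest that the rule is a local but not a global optimum, and ask which market data separate it from the true solution. Other work on these products, including the formulae of Di Persio, Prezioso and Wallbaum (2019) and the limit theorems of Liu and Gauthier (2025, 2026), takes the risky asset as given and involves no such control problem.

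The supremum is taken separately for each option, while a fund has only one manager. We ask in which LV models a single allocation is the worst case for all strikes. To our knowledge this question has not been studied. Under the assumptions of Section 2 we prove three results.

1. With time-homogeneous coefficients there is exactly one family besides BS: independent square-root securities with a common cost of carry $\mu\notin(0,2r)$. There the path-wise rule solves the control problem exactly, despite the skew (Theorem 4.1).
2. With time-dependent coefficients, suppose that the local volatilities at maturity are not powers with exponents inversely proportional to the costs of carry. Then there is no common worst case, and for every call arbitrarily small perturbations improve the path-wise rule (Theorem 3.4).
3. For bounded, nondegenerate and regular local volatilities, the possible improvement is at most quadratic in the skew (Theorem 5.1).

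The obstruction to the path-wise rule is a hedging demand in the sense of Merton (1973). The closest analogue of our question is the study of mutual fund theorems by Schachermayer, Sîrbu and Taflin (2009), in which the investor is free to choose her volatility. The square-root model is that of Cox and Ross (1976), and its special role comes from the additivity of squared Bessel processes (Shiga and Watanabe, 1973). Lemma 4.2 is a variant of the known optimality of synchronous couplings of scalar diffusions; see Bion-Nadal and Talay (2019) and Backhoff-Veraguas, Källblad and Robinson (2022).

Section 2 sets up the fund, and Section 3 derives necessary conditions for general LV dynamics. Section 4 proves the classification. Section 5 bounds the error of the path-wise rule.

## 2 Target Volatility Strategy

### 2.1 The Risky Securities

Fix a maturity $T$ and $n\ge2$. Under the pricing measure $\mathbb Q$, let $W$ be an $n$-dimensional Brownian motion with constant, positive definite correlation matrix $\rho$. We use its augmented filtration and write
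$$R=\rho^{-1},\qquad \langle a,b\rangle=a\cdot\rho b,\qquad \|a\|^2=\langle a,a\rangle .$$
The securities start from positive values and follow
$$\frac{dS^i_t}{S^i_t}=(r(t)-\mu_i(t))\,dt+\sigma_i(t,S^i_t)\,dW^i_t .$$
The functions $r$, $\mu_i$ and $\sigma_i$ are smooth for $t\in[0,T]$ and $s>0$, with $\sigma_i>0$ and $\mu_i\ne0$. We set
$$\theta_i=-\mu_i/\sigma_i,\qquad \lambda=\sqrt{\theta\cdot R\theta}.$$

A security that reaches zero stays there, and we say that it has defaulted. So that the target can always be met, it is replaced by a security with no carry, driven by the same Brownian motion. This amounts to setting $\theta_i(t,0)=0$.

The state space is $\mathcal S=\prod_i\mathcal S_i$, where $\mathcal S_i=[0,\infty)$ if security $i$ can default and $\mathcal S_i=(0,\infty)$ otherwise. We assume throughout:

- **(A1)** From every initial condition, each $S^i_t\exp(-\int_0^t(r-\mu_i))$ is a martingale.
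- **(A2)** $\theta$ is continuous on $[0,T]\times\mathcal S$.
- **(A3)** For every $p>0$, $\mathbb E_{t,s}\exp(p\int_t^T\lambda)$ is locally bounded on $[0,T]\times\mathcal S$.

These conditions hold when the $\sigma_i$ are bounded above and away from zero. They also hold in the square-root model of Section 4.

### 2.2 The Strategy Price Process

Let $\bar\sigma>0$ be the target. The manager's weights $\alpha$ affect the fund only through the direction of the vector $(\alpha_i\sigma_i)_i$. An unconstrained *strategy* is therefore a predictable process $u$ with $\|u\|=1$. The fund dynamics of Daluiso et al. (2021) become
$$\frac{dI^u_t}{I^u_t}=r\,dt+\bar\sigma\,dY^u_t,\qquad Y^u_t=\int_0^t u\cdot(dW+\theta\,dt').$$
Thus
$$I^u_T=\bar I\,\mathcal E^u_T,\qquad \bar I=I_0e^{\int_0^Tr},\qquad \mathcal E^u_t=e^{\bar\sigma Y^u_t-\bar\sigma^2t/2}.$$
Deterministic fees and discount factors only rescale strikes and prices, and we omit them.

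The *path-wise strategy* is
$$v=R\theta/\lambda ,$$
extended by a fixed unit vector once all securities have defaulted. It corresponds to the BS weights $\alpha\propto-\Sigma^{-1}\mu$, with $\Sigma$ the current covariance matrix. Since $u\cdot\theta=\lambda\langle u,v\rangle$, it maximizes the drift.

## 3 Derivative Pricing

### 3.1 European Options

The conservative price of a call is
$$V(K)=\sup_u\mathbb E(I^u_T-K)^+ .$$
We call a strategy *universal* at maturity $T$ if it attains $V(K)$ for every $K>0$.

**Lemma 3.1.** *A universal strategy $u$ maximizes $\mathbb E I^u_T$, and $u=\pm v$ almost everywhere on $\{\lambda>0\}$.*

*Proof.* The first claim follows by letting $K\downarrow0$. For the second, let $h=v-\langle u,v\rangle u$. For $|\eta|<1$ the process
$$u^\eta=\sqrt{1-\eta^2\|h\|^2}\,u+\eta h$$
is a strategy. By (A3),
$$Y^{u^\eta}_T=Y^u_T+\eta N+O(\eta^2)\ \text{ in }L^2,\qquad N=\int_0^Th\cdot(dW+\theta\,dt).$$
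The payoff is convex in $Y_T$, with subgradient $\bar\sigma I_T\mathbf 1_{\{I_T>K\}}\in L^2$. Optimality, used for both signs of $\eta$, gives
$$\mathbb E\big[I^u_T\mathbf 1_{\{I^u_T>K\}}N\big]=0\qquad\text{for all }K>0 .$$
Hence $\mathbb E[N\mid I^u_T]=0$, and so
$$0=\mathbb EN=\mathbb E\int_0^T\lambda\,(1-\langle u,v\rangle^2)\,dt.\qquad\square$$

### 3.2 Hamilton-Jacobi-Bellman Equation for the Forward

Define
$$F(t,s)=\sup_u\mathbb E_{t,s}[\mathcal E^u_T/\mathcal E^u_t].$$
A *face* of $\mathcal S$ is the set of states with a given nonempty collection of surviving securities. In particular $(0,\infty)^n$ is a face. On a face, let $\mathcal L$ be the generator of $S$. Put $D_i=\sigma_is_i\partial_{s_i}$ for the survivors and $D_i=0$ for the others.

**Lemma 3.2.** *The function $F$ is continuous on $[0,T]\times\mathcal S$, and $\mathcal E^u_tF(t,S_t)$ is a supermartingale for every strategy. On each face $F$ is of class $C^{1,2}$ and solves*
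$$\partial_tF+\mathcal LF+\bar\sigma\|G\|=0,\qquad G=\lambda Fv+DF,\qquad F(T,\cdot)=1. \tag{1}$$
*Within each face, $F$ is smooth in a neighbourhood of $\{t=T\}$.*

*Proof.* Solutions $S^i$ started from ordered values remain ordered. By (A1), their deflated difference is a martingale of constant sign. Doob's inequality and the flow property show that the path of $S$ depends continuously on $(t,s)$, uniformly in probability. By (A2) the same holds for the path of $\theta$.

Assumption (A3) gives uniform integrability. The expectation defining $F$ is therefore continuous in $(t,s)$, uniformly in $u$. This gives continuity of $F$. It also gives the dynamic programming principle, including the supermartingale property, by the usual concatenation argument (Fleming and Soner, 2006, Ch. IV).

Take a ball whose closure lies in a face. On the corresponding cylinder, (1) is uniformly parabolic with smooth coefficients, and its nonlinearity is Lipschitz in $(F,DF)$. Such an equation with continuous boundary data has a continuous solution that is classical in the interior. The solution is also classical up to $t=T$ away from the lateral boundary, since the terminal datum is smooth (Ladyženskaja, Solonnikov and Ural'ceva, 1968, Chs. IV–V). We take $F$ as the boundary datum. Itô's formula and dynamic programming identify the solution with $F$, because $\sup_{\|u\|=1}\langle u,G\rangle=\|G\|$.

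At $t=T$ we have $G=\lambda v\neq0$. The nonlinearity is therefore smooth nearby, and the Schauder estimates can be iterated. $\square$

On each face the drift of $\mathcal E^u_tF(t,S_t)$ equals
$$-\bar\sigma\,\mathcal E^u_t\,\big(\|G\|-\langle u,G\rangle\big). \tag{2}$$
For a universal strategy this supermartingale has constant expectation, so
$$G=\|G\|\,u\quad\text{almost everywhere on }\{\lambda>0\}. \tag{3}$$
For $t>0$ the law of $S_t$ charges every open subset of $(0,\infty)^n$. By (3), Lemma 3.1 and continuity, the existence of a universal strategy implies
$$DF\ \text{ is parallel to }\ v\quad\text{on }(0,T]\times(0,\infty)^n. \tag{4}$$

### 3.3 The Shape of the Smiles

The relevant market quantity is the cost of carry times the elasticity of the local volatility,
$$c_i=D_i\theta_i=\mu_i\,\frac{s_i\,\partial_s\sigma_i}{\sigma_i}.$$
Direct differentiation gives
$$D_i\lambda=c_iv_i,\qquad D_jv_i=(R_{ij}-v_iv_j)\,c_j/\lambda. \tag{5}$$

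**Lemma 3.3.** *At time $T$, the vector $D\lambda$ is parallel to $v$ throughout $(0,\infty)^n$ if and only if there are constants $c\in\mathbb R$ and $\delta_i>0$ such that*
$$\sigma_i(T,s)=\delta_i\,s^{\,c/\mu_i(T)},\qquad i=1,\dots,n. \tag{P}$$

*Proof.* Condition (P) says that all the $c_i$ equal one constant. By (5), parallelism means that $v_iv_j(c_i-c_j)=0$ for all $i,j$. So (P) is sufficient.

Conversely, let $A=\{i:c_i\not\equiv0\}$. If $A$ is empty, (P) holds with $c=0$. Otherwise consider the nonempty open set
$$O=\{s:c_i(s_i)\ne0\text{ for all }i\in A\}.$$
On $O$ the $\theta_i$ with $i\in A$ can be varied independently, and the other $\theta_j$ are constant. Since $R_{ii}>0$, each $v_i$ with $i\in A$ is nonzero on a dense open subset of $O$.

For $j\notin A$ it follows that $(R\theta)_j=0$ on $O$. Differentiating gives $R_{ji}=0$ for $i\in A$, and then $R_{A^cA^c}\theta_{A^c}=0$. This block is positive definite and no $\theta_j$ vanishes, so $A^c$ is empty.

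We now have $c_i(s_i)=c_j(s_j)$ on the product set $O$, for all $i,j$. As $n\geq2$, all nonzero values of all the $c_i$ coincide. By continuity each $c_i$ is identically equal to this value. $\square$

**Theorem 3.4.** *Suppose that (P) fails, as it does if some $\sigma_i(T,\cdot)$ is bounded and nonconstant. Then:*

*(a) No strategy is universal at maturity $T$.*

*(b) For every $K>0$ and $\eta>0$ there is a strategy $u$ with $\|u-v\|\le\eta$ at all times and $\mathbb E(I^u_T-K)^+>\mathbb E(I^v_T-K)^+$.*

*Proof.* Lemma 3.2 gives, locally uniformly,
$$DF(t,s)=\bar\sigma(T-t)\,D\lambda(T,s)+O((T-t)^2). \tag{6}$$
Thus (4) would imply (P), which proves (a).

For (b), choose $i,j$ and a nonempty open set $U\subset(0,\infty)^n$ on which $v_iv_j(c_i-c_j)\neq0$ at time $T$. We first show that the path-wise fund can finish in the money with $S_T\in U$.

In Stratonovich form, $dY^v=\omega\circ dS+g(t,S)\,dt$, where $g$ is smooth and
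$$\omega=\sum_l \frac{v_l\,ds_l}{\sigma_ls_l}.$$
The fields $D_l$ commute. If $\omega$ were closed on $U$ at time $T$, then (5) would give $v_iv_j=R_{ij}$ there. At a point where, say, $c_i\ne0$, applying $D_i$ would give $(R_{ii}-v_i^2)v_j=0$. But $v_j\neq0$, and $v_i^2<R_{ii}$ by the Cauchy–Schwarz inequality, since $\theta$ is not on a coordinate axis. So some smooth loop in $U$, based at a point $s^*$, has $\oint\omega>0$.

Consider a path that goes to $s^*$ and then runs through this loop many times, arbitrarily quickly, just before $T$. Along it, $\int\omega+\int g\,dt$ is as large as we wish. By the support theorem (Stroock and Varadhan, 1972), localized around the path, the support of $(S_T,Y^v_T)$ contains a point $(s^*,y^*)$ at which the call is strictly in the money.

Choose small concentric balls $N_1\Subset N_2$ around this point, with $N_2$ in the money. By (6), on $N_2$ and for $t$ close to $T$,
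$$\|G\|-\langle v,G\rangle\ge a(T-t)^2,\qquad \big\|G/\|G\|-v\big\|=O(T-t),$$
for some $a>0$. For small $\tau$, the event $\{(S,Y^v)_{T-\tau}\in N_1\}$ has positive probability. On this event let $u=G/\|G\|$ from time $T-\tau$ until $(S,Y^u)$ leaves $N_2$. In all other circumstances let $u=v$.

Condition on $\mathcal F_{T-\tau}$ within this event, and put $M=\bar I\,\mathcal E^v_{T-\tau}F(T-\tau,S_{T-\tau})$. Under either strategy, the probability of leaving $N_2$ by time $T$ is $O(\tau^4)$.

Under $u$ the drift (2) vanishes until the exit, so the call is worth at least $M-K-O(\tau^4)$. Under $v$, formula (2) and the supermartingale property bound the forward by $M-a'\tau^3$ for some $a'>0$. The put is worth $O(\tau^4)$, so the call is worth at most $M-K-a'\tau^3+O(\tau^4)$. Taking $\tau$ small proves (b). $\square$

## 4 Time-Homogeneous Local Volatility Dynamics

**Theorem 4.1.** *In the setting of Section 2, suppose that $r$, $\mu_i$ and $\sigma_i$ do not depend on time. The following are equivalent.*

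*(i) Some strategy is universal at maturity $T$.*

*(ii) The path-wise strategy is universal at every maturity.*

*(iii) Either all the $\sigma_i$ are constant, or*
$$\rho=\mathrm{Id},\qquad \sigma_i(s)=\delta_i/\sqrt s,\qquad \mu_1=\dots=\mu_n=\mu, \tag{7}$$
*with $\mu<0$ or $\mu\ge2r$.*

*When these hold, every universal strategy equals $v$ almost everywhere on $\{\lambda>0\}$. In the model (7) with $\mu>0$ and $\mu\geq 2r$, the strategy $v$ is optimal for every bounded nondecreasing payoff, and $-v$ for every bounded nonincreasing one.*

The implication (ii)$\Rightarrow$(i) is immediate. Section 4.2 proves (iii)$\Rightarrow$(ii) and the last two assertions. Sections 4.1 and 4.3 prove (i)$\Rightarrow$(iii).

### 4.1 From Power Laws to the Square-Root Model

Assume (i). By Theorem 3.4, $\sigma_i=\delta_is^{-\beta_i}$ with $\beta_i=-c/\mu_i$. If $c=0$ we have the BS model, so let $c\ne0$.

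A negative $\beta_i$ makes the deflated price a strict local martingale (Delbaen and Shirakawa, 2002), contrary to (A1). Hence every $\beta_i$ is positive. Put $x_i=s_i^{\beta_i}/(\delta_i\beta_i)$. Then $\theta=cx$ and $D_i=\partial_{x_i}$, and until default
$$dx_i=\Big(\kappa_ix_i+\frac{d_i-1}{2x_i}\Big)dt+dW^i,\qquad \kappa_i=\beta_i(r-\mu_i),\qquad d_i=2-\frac1{\beta_i}.$$
Since $d_i<2$, every security can default, and $\mathcal S=[0,\infty)^n$.

Let $z=\sqrt{x\cdot Rx}$. Then $\lambda=|c|z$, and $v$ is parallel to $\nabla z$. The level sets of $z$ in the open orthant are connected, so (4) gives $F=f(t,z)$ there. By continuity, the same formula holds on the closed orthant.

On each face, differentiate (1) in time at $t=T$. Euler's identity gives $\langle v,D\lambda\rangle=\theta\cdot D\lambda/\lambda=c$, and therefore
$$\partial_t^2F(T,\cdot)=\bar\sigma\,\mathcal L\lambda+\bar\sigma^2(\lambda^2+c).$$
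It follows that $\mathcal Lz$ is one and the same function of $z$ on all faces.

On the face where only security $j$ survives, $z=\sqrt{R_{jj}}\,x_j$ and
$$2z\,\mathcal Lz=R_{jj}(d_j-1)+2\kappa_jz^2 .$$
So $m=R_{jj}(d_j-1)$ does not depend on $j$. In the open orthant,
$$2z\,\mathcal Lz=n-1+\sum_{i,j}(d_i-1)R_{ij}\frac{x_j}{x_i}+2\sum_i\kappa_ix_i(Rx)_i .$$
Equating the two expressions and letting $x\to0$ along rays, we obtain
$$n-1+nm+\sum_{i\ne j}(d_i-1)R_{ij}\frac{x_j}{x_i}=m .$$
The constant function and the ratios $x_j/x_i$ are linearly independent. Since $n\ge2$, we get $m=-1$. In particular $d_i\ne1$, so $R_{ij}=0$ for $i\neq j$.

Thus $\rho=\mathrm{Id}$, $d_i=0$, $\beta_i=1/2$ and $\mu_i=-2c$. This is (7).

### 4.2 Square-Root Model: Closed Form Solution

In the BS model, $Y^u_T\le\int_0^Tu\cdot dW+\lambda T$, with equality for $v$. The law of the right side does not depend on $u$, so $v$ is universal, as shown by Daluiso et al. (2021).

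Now assume (7). The path-wise weights are proportional to $-\mu S^i/\delta_i^2$, so the basket holds shares in fixed proportions. We have $x_i=2\sqrt{S^i}/\delta_i$ and $\theta=-\mu x/2$. The process $Z=z^2=4\sum_iS^i/\delta_i^2$ satisfies
$$dZ=(r-\mu)Z\,dt+2x\cdot dW,$$
also across defaults.

Until $z$ reaches zero it has unit diffusion coefficient and drift at most $|r-\mu|z/2$. By Gronwall's lemma, $\sup_{t\le T}z_t$ has Gaussian tails. This gives (A1) and (A3), and also Novikov's condition for $\theta$ on short intervals.

We may therefore define an equivalent measure $\widetilde{\mathbb Q}$ under which $\widetilde W=W+\int\theta\,dt$ is a Brownian motion. Under $\widetilde{\mathbb Q}$ every $Y^u$ is a Brownian motion, and $dZ=rZ\,dt+2x\cdot d\widetilde W$. The density is
$$L=\frac{d\mathbb Q}{d\widetilde{\mathbb Q}}=\exp\Big(\int_0^T\theta\cdot d\widetilde W-\frac12\int_0^T\lambda^2dt\Big)=\exp\Big(\frac\mu4(Z_0-Z_T)-q\int_0^TZ\,dt\Big), \tag{8}$$
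where
$$q=\frac{\mu(\mu-2r)}8 .$$

**Lemma 4.2.** *Let $B,B'$ be Brownian motions in the same filtration, and let $dZ=kZ\,dt+2\sqrt Z\,dB$ with constant $Z_0\ge0$. For $a,b\ge0$ and $p\in\{1/2,1\}$, put $\Lambda=aZ_T+b\int_0^TZ^p\,dt$. Then for all $l,y$,*
$$\mathbb P(\Lambda>l,\ B'_T>y)\le\mathbb P(\Lambda>l,\ B_T>y).$$

*Proof.* First replace $2\sqrt Z$ by $\varsigma(Z)=2Z/\sqrt{Z+\eta}$, where $\eta>0$. Replace $Z^p$ by $g(Z)$, and the two indicators by $\phi(\Lambda)$ and $\psi(B'_T)$. Here $g,\phi,\psi$ are nondecreasing, smooth and bounded with bounded derivatives. The function
$$w(t,\zeta,l,y)=\mathbb E\Big[\phi\Big(l+aZ^{t,\zeta}_T+b\int_t^Tg(Z^{t,\zeta})\Big)\,\psi(y+B_T-B_t)\Big]$$
is a classical solution of its backward equation with bounded spatial derivatives, by differentiability of the flow. The flow is increasing in $\zeta$, so $\partial_\zeta\partial_yw\ge0$.

Write $d[B,B']_t=\gamma_t\,dt$, with $|\gamma|\le1$. The process $w(t,Z_t,b\int_0^tg(Z),B'_t)$ has drift
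$$(\gamma_t-1)\,\varsigma(Z_t)\,\partial_\zeta\partial_yw\le0 .$$
Hence $\mathbb E\,\phi(\Lambda)\psi(B'_T)\le\mathbb E\,\phi(\Lambda)\psi(B_T)$.

Now let $g(Z)\to Z^p$ locally uniformly, and then let $\eta\to0$. The functions $\varsigma$ are uniformly $1/2$-Hölder and converge uniformly to $2\sqrt Z$. The estimate of Yamada and Watanabe (1971) gives convergence of the solutions in $L^1$, uniformly in time. Finally, let $\phi$ and $\psi$ increase to the indicators. $\square$

*The case $\mu<0$.* Here $v=x/z$. Work under $\mathbb Q$ with
$$B=\int v\cdot dW,\qquad B'=\int u\cdot dW,\qquad \Lambda=\frac{|\mu|}2\int_0^T\sqrt Z\,dt.$$
Then $Y^u_T\le B'_T+\Lambda$ and $Y^v_T=B_T+\Lambda$. By Lemma 4.2,
$$\mathbb E(Y^u_T-k)^+\le\int_{\mathbb R}\mathbb Q(\Lambda>l,\ B'_T>k-l)\,dl\le\mathbb E(Y^v_T-k)^+ .$$
A call payoff is a positive mixture of the functions $(Y_T-k)^+$. So $v$ is universal.

*The case $\mu>0$, $\mu\ge2r$.* Here $v=-x/z$ and $q\geq0$. Work under $\widetilde{\mathbb Q}$ with
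$$B=-Y^v,\qquad B'=-Y^u,\qquad \Lambda=\frac\mu4Z_T+q\int_0^TZ\,dt.$$
Since $B_T$ and $B'_T$ have the same law, Lemma 4.2 also holds for lower quadrants. By (8),
$$\mathbb Q(Y^u_T>k)=e^{\mu Z_0/4}\int_0^\infty e^{-l}\,\widetilde{\mathbb Q}(\Lambda\le l,\ B'_T<-k)\,dl\le\mathbb Q(Y^v_T>k).$$
Thus $I^v_T$ stochastically dominates every $I^u_T$. The claim for nonincreasing payoffs follows from $Y^{-u}=-Y^u$.

*Uniqueness.* If $u$ and $v$ are both universal, their call prices agree, and so do the laws of $Y^u_T$ and $Y^v_T$. Equating the means gives $\mathbb E\int_0^T\lambda(1-\langle u,v\rangle)\,dt=0$. Hence $u=v$ almost everywhere on $\{\lambda>0\}$.

### 4.3 Square-Root Model: The Range $0<\mu<2r$

Now $q<0$, and the density (8) rewards paths on which $Z$ is large before ending at zero. We use this to improve a far out-of-the-money call.

Suppose that $u$ is universal. By Section 4.1, $F=f(t,z)$, so $G=(\lambda f-\partial_zf)v$. The coefficient equals $\lambda$ at $t=T$. By (3), $u=v$ whenever $z\in[2,3]$ and $t$ is close enough to $T$.

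Take $\tau$ small. Choose the strike, corresponding to the level $Y_T=k$, so that the event
$$\{z_{T-\tau}\in[1,2],\quad k-Y^u_{T-\tau}\in[30,31]\}$$
has positive probability. On this event we compare $u$ with the strategy $u'$ that uses $-v$ for a time $\tau/3$ and $v$ afterwards.

Condition on $\mathcal F_{T-\tau}$, and restart time, $Y$ and $L$ at that date. Up to a positive factor, the conditional price of either strategy is
$$\widetilde{\mathbb E}[L\,\psi(Y_\tau)],\qquad \psi(y)=(e^{\bar\sigma(y-y_0)}-1)^+,\qquad y_0\in[30,31].$$
For both strategies $Y$ is a $\widetilde{\mathbb Q}$-Brownian motion. The event
$$E=\Big\{\sup_{t\le\tau}|Y_t-tY_\tau/\tau|\le\tfrac14\Big\}$$
is independent of $Y_\tau$, and $\widetilde{\mathbb Q}(E^c)\le2e^{-1/(8\tau)}$. While $z>0$ and the strategy equals $\pm v$,
$$dz=\Big(\frac{rz}2-\frac1{2z}\Big)dt\mp dY. \tag{9}$$
We bound $L$ on $E\cap\{Y_\tau\ge30\}$, where every increment of $Y$ is at least $-1/2$.

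*Under $u$.* An upcrossing of $[2,3]$ would give $1\le 3r\tau/2+1/2$ by (9), which is false for small $\tau$. So $z\le3$ throughout, and
$$L\le e^{\mu Z_0/4+9|q|\tau}.$$

*Under $u'$.* For $t\le\tau/3$, and as long as $z\ge1/2$, equation (9) gives $z_t\ge3/4-t+30t/\tau$. For $\tau\le1$ this keeps $z$ above $1/2$, so $z_t\ge30t/\tau$ on $[0,\tau/3]$. Hence $\int_0^\tau Z\,dt\ge11\tau$.

The cumulative noise in (9) is at most $Y_\tau/3+3/4$ at all times, and at most $-Y_\tau/3+1/2$ at time $\tau$. Gronwall's lemma gives $\sup z\le e^{r\tau/2}(3+Y_\tau/3)$. Take $\tau$ so small that $r\tau e^{r\tau/2}\le1$. Survival until $\tau$ would then imply $z_\tau\le4-Y_\tau/6<0$. So $Z_\tau=0$, and
$$L\ge e^{\mu Z_0/4+11|q|\tau}.$$

It remains to control the contribution of $E^c$ under $u$. Put $C_\tau=\widetilde{\mathbb E}\psi(Y_\tau)$. For each fixed $p\geq1$,
$$\widetilde{\mathbb E}\psi(Y_\tau)^p=\exp\big(-y_0^2/(2\tau)+o(1/\tau)\big).$$
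Also $L\le\exp(\mu Z_0/4+|q|\tau\sup z^2)$, so each moment of $L$ stays bounded as $\tau\to0$. Hölder's inequality with $p>1$ close to $1$ gives
$$\widetilde{\mathbb E}[L\psi(Y_\tau);E^c]\le\exp\Big(-\frac{y_0^2/2+1/8}{p\tau}+o(1/\tau)\Big)=o(\tau)\,C_\tau .$$
These estimates are uniform in $z_0\in[1,2]$ and $y_0\in[30,31]$.

After division by $e^{\mu Z_0/4}C_\tau$, the conditional price is at most $1+9|q|\tau+o(\tau)$ under $u$. Under $u'$ it is at least $1+11|q|\tau-o(\tau)$. So $u$ is not optimal at the chosen strike. This contradiction completes the proof of Theorem 4.1. $\square$

## 5 The Error of the Path-Wise Strategy

We return to time-dependent coefficients. Assume that the $\sigma_i$ are bounded above and away from zero, so that $0<\lambda_0\le\lambda\le\lambda_1$ for some constants. The coordinates
$$X^i_t=\int_1^{S^i_t}\frac{ds}{s\,\sigma_i(t,s)}$$
satisfy $dX^i=b_i(t,X^i)\,dt+dW^i$. Assume that each $b_i$ is Lipschitz in space with constant $\kappa$, and that the skew parameter
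$$\varepsilon=\max_i\sup_{t,s}|c_i(t,s)|$$
is finite.

**Theorem 5.1.** *Under these assumptions, for every strategy $u$ there is a random variable $Y'$ with the law of $Y^v_T$ such that*
$$\big\|(Y^u_T-Y')^+\big\|_{L^2}\le C\,\frac{\varepsilon^2T^2}{\lambda_0}.$$
*Consequently, for every strike,*
$$0\le V(K)-\mathbb E(I^v_T-K)^+\le C\,\bar I\,e^{\bar\sigma\lambda_1T+\bar\sigma^2T/2}\;\frac{\bar\sigma\,\varepsilon^2T^2}{\lambda_0}.$$
*The constant $C$ depends only on upper bounds for $\kappa T$, for $\varepsilon^2T/\lambda_0^2$ and for the condition number of $\rho$. It does not otherwise depend on $n$.*

*Proof.* A linear change of coordinates makes $W$ a standard Brownian motion and $\|\cdot\|$ the Euclidean norm. It multiplies the Lipschitz constants $\kappa$ of $b$ and $\varepsilon$ of $\theta$ by at most the square root of the condition number, and we keep the same symbols for the new constants. Then $\lambda$ is $\varepsilon$-Lipschitz and $v$ is $(\varepsilon/\lambda_0)$-Lipschitz.

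For unit vectors $a,a'$, let $O(a,a')$ be the plane rotation taking $a$ to $a'$, chosen measurably when $a'=-a$. It is smooth elsewhere, and its Hilbert–Schmidt distance from the identity is $\sqrt2\,\|a-a'\|$.

We build a second copy of the market by rotating the noise:
$$dX'=b(t,X')\,dt+O_t\,dW,\qquad X'_0=X_0,\qquad O_t=O(v_t,v'_t)\,O(u_t,v_t),$$
where $v_t=v(t,X_t)$ and $v'_t=v(t,X'_t)$. These two vectors are never antipodal, because the original components $\theta_i$ have fixed signs. The equation therefore has locally Lipschitz coefficients of linear growth, and a strong solution.

By Lévy's theorem $W'=\int O\,dW$ is a Brownian motion. So
$$Y'=\int_0^Tv'\cdot dW'+\int_0^T\lambda(t,X')\,dt$$
has the law of $Y^v_T$. Since $O_tu_t=v'_t$, the variables $Y'$ and $Y^u_T$ have the same martingale part. Put
$$\Delta_t=\sup_{t'\le t}\|X_{t'}-X'_{t'}\|,\qquad \Theta_t=\int_0^t\|u-v\|^2,\qquad a=\frac{\varepsilon T}{\lambda_0}.$$
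Using $u\cdot\theta=\lambda-\lambda\|u-v\|^2/2$, we find
$$Y^u_T-Y'\le\lambda_0\big(a\Delta_T-\Theta_T/2\big). \tag{10}$$
If $a=0$ the first claim follows at once, so let $a>0$.

The squared Hilbert–Schmidt norm of $O_t-\mathrm{Id}$ is at most $4\|u_t-v_t\|^2+4\varepsilon^2\Delta_t^2/\lambda_0^2$. Stop when $\Theta$ reaches a level $\ell$. The Burkholder–Davis–Gundy inequality, whose constant is dimension-free, and Gronwall's lemma give
$$\mathbb E[\Delta_T^6;\ \Theta_T<\ell]\le C\ell^3 .$$

We now estimate the second moment of the positive part in (10). The event $\{\Theta_T<a^2\}$ contributes at most $C\lambda_0^2a^4$. On $\{2^{j-1}a^2\le\Theta_T<2^ja^2\}$ with $j\ge1$, positivity requires $\Delta_T\ge2^{j-2}a$. This event contributes at most
$$\lambda_0^2a^2\,\frac{C(2^ja^2)^3}{(2^{j-2}a)^4}=256\,C\,2^{-j}\lambda_0^2a^4 .$$
Summing over $j$ proves the first claim.

The call payoffs associated with $Y^u_T$ and $Y'$ differ by at most $\bar\sigma I^u_T(Y^u_T-Y')^+$ in favour of $u$. The second claim follows from the Cauchy–Schwarz inequality and the bound $\|I^u_T\|_{L^2}\le\bar Ie^{\bar\sigma\lambda_1T+\bar\sigma^2T/2}$. $\square$

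## 6 Conclusion and Further Developments

Among the time-homogeneous models of Section 2, a single manager is the worst case for all strikes only under BS dynamics, or with independent square-root securities whose common carry lies outside $(0,2r)$. If default is excluded, only BS remains.

The first market feature to separate the path-wise rule from the optimum is the variation of the products $c_i$ of carry and elasticity. Unless they all equal one constant at maturity, the rule is not a local maximum among all strategies, although it may be one within a given family of neural networks. The quadratic bound of Theorem 5.1 is qualitatively consistent with the difficulty Daluiso et al. (2021) had in improving on it. We have not computed the constant $C$.

Three questions remain open: the full classification for time-dependent coefficients, optimality at a single strike when (P) holds, and the case of long-only allocations.
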